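# Quantile Approximation for Minimum Volume Convex Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given $n$ points in $R^d$, we seek the convex set of least volume that contains $k$ of them. We show that this problem is NP-hard for every fixed $d\ge3$. Nevertheless, in every fixed dimension it has an efficient *quantile approximation*: a convex set that contains $(1-\epsilon)k$ points and whose volume does not exceed the optimum. For fixed $\epsilon$ and $k/n$, such a set can be computed deterministically in $O(n)$ time. The dependence on $1/\epsilon$ is polynomial in the plane and exponential in a power of $1/\epsilon$ otherwise.

The algorithm rests on a geometric theorem. For any probability measure on a convex body $K$, a fraction $1-\epsilon$ of the mass lies in a polytope with $(1/\epsilon)^{O(d^2)}$ facets and volume at most that of $K$. The worst-case number of facets is $\Theta(\epsilon^{-3/2})$ for $d=2$ and $\Theta(\epsilon^{-2})$ for $d=3$. It follows that minimum volume convex sets can be learned from independent samples of an arbitrary distribution, although convex sets have infinite VC dimension. For $d=2,3$ we determine the required sample size up to a logarithmic factor. With perimeter in place of area, no finite sample size suffices.

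*Keywords:* Robust estimation, $k$-enclosing problems, minimum volume sets, polytope approximation, sample complexity.

## 1. Introduction

A common way to describe the bulk of a point set while ignoring outliers is to find the smallest shape that encloses a prescribed fraction of the points. Mount, Netanyahu, Piatko, Silverman, and Wu [20] gave a general method for approximating such *$k$-enclosing problems*. Their quantile approximations may enclose slightly too few points, but they are never larger than the optimum. The method applies to shapes with a constant number of parameters, such as strips, ellipsoids, and boxes. In this paper we ask only that the shape be convex.

**Problem definition:** *Given a set $P$ of $n$ points in $R^d$ and a quantile $0<q\le1$, let $k=\lceil qn\rceil$. Find a convex set of minimum volume that contains at least $k$ points of $P$.*

An *$\epsilon$-quantile approximation* is a convex set that contains at least $(1-\epsilon)k$ points of $P$ and whose volume is at most this minimum.

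The optimal set is the nonparametric counterpart of the minimum volume ellipsoid. It is affine equivariant, and it has long been studied in connection with modes and density contours [15,21,22]. The method of Ref. [20] does not apply to it. That method replaces $P$ by a small subset that represents every range accurately, and for convex ranges and points in convex position no such subset exists.

If the volume may grow by a factor $1+\epsilon$, classical results replace the optimal set by a simple polytope. This does not give a quantile approximation. Most of the points may lie on the boundary of the optimal set, and shrinking the polytope back to the correct volume may lose them. Our main result is that no increase in volume is needed.

Throughout, $d\ge2$ is fixed, constants may depend on $d$, and $0<\epsilon\le1/2$. Our algorithms use the real RAM model.

**Theorem 1** *An $\epsilon$-quantile approximation to the minimum volume convex set can be computed deterministically in time*
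$$O\Big(n\log\frac1{q\epsilon}+(1/q)^c\,2^{(1/\epsilon)^c}\Big),$$
*where $c$ depends only on $d$. For $d=2$ the second term can be replaced by $(1/(q\epsilon))^c$. For every $d\ge3$ the exact problem is NP-hard, and no Turing machine computes the approximation in time polynomial in the input length and $1/\epsilon$ unless P = NP.*

The algorithm comes from a result on convex bodies. Call an intersection of at most $N$ closed halfspaces an *$N$-polyhedron*. In particular, a hyperplane is a 2-polyhedron of volume zero. For a sufficiently large constant $C$, put
$$N(\epsilon)=\begin{cases}C\,\epsilon^{-(d+1)/2}& d=2,3,\\[2pt] C\left(\frac1\epsilon\log\frac1\epsilon\right)^{\lfloor d/2\rfloor(d+1)/2}& d\ge4,\end{cases}\qquad\quad \lambda=\Big\lfloor\frac d2\Big\rfloor+\frac{d-1}2 .$$

**Theorem 2** *For every compact convex set $K\subset R^d$ and every probability measure $\mu$ on $K$, there is an $N(\epsilon)$-polyhedron $Q$ with*
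$$\mathrm{vol}(Q)\le\mathrm{vol}(K)\qquad\text{and}\qquad\mu(Q)\ge1-\epsilon .$$
*In the worst case $\Omega(\epsilon^{-\lambda})$ halfspaces are necessary. Thus the bound is tight for $d=2,3$.*

The bound is independent of both $K$ and $\mu$, which has a statistical consequence. For a distribution $\mu$ on $R^d$, let $V_q(\mu)$ be the infimum of the volumes of closed convex sets of mass at least $q$.

**Theorem 3** *Let $\epsilon<q$ and $0<\eta\le1/2$. There is an estimator that takes $O\big(\frac{N(\epsilon)}\epsilon\log\frac1{\epsilon\eta}\big)$ independent samples from an arbitrary distribution $\mu$ on $R^d$ and returns a convex set $Q$ such that, with probability at least $1-\eta$,*
$$\mathrm{vol}(Q)\le V_q(\mu)\qquad\text{and}\qquad\mu(Q)\ge q-\epsilon.$$
*For fixed $q$ and $\epsilon\to0$, every estimator that returns convex sets and has this guarantee needs $\Omega(\epsilon^{-\lambda-1})$ samples.*

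Up to logarithmic factors, the best possible loss of coverage from $n$ samples is therefore $n^{-2/5}$ in the plane and $n^{-1/3}$ in 3-space. For $d\ge4$ both bounds are polynomial, but they do not match. Volume plays an essential role here: we show that the analogues of Theorems 2 and 3 for perimeter fail for every finite bound.

Section 2 reviews earlier work and states the tools we use. Section 3 constructs the polyhedron and presents the algorithm. Section 4 treats estimation, the lower bounds, perimeter, and NP-hardness. The example behind the lower bounds is built in Section 5, and Section 6 lists open questions.

## 2. Background and previous results

### 2.1. The smallest hull of $k$ points

Eppstein, Overmars, Rote, and Woeginger [11] solve the planar problem exactly in $O(kn^3)$ time. Eppstein and Erickson [10] improve this for small $k$ and extend it to higher dimensions. They reduce the problem to subproblems with $O(k)$ points, an idea that we also use. For $d\ge3$ their running time is exponential in $k$.

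Coresets for shape fitting with outliers [2] approximate the size of the shape, and they are most effective when there are few outliers. We know of no earlier polynomial time quantile approximation for convex sets when $d\ge3$, and of none with near-linear running time when $d=2$.

### 2.2. Polytope approximation

Dudley [8] showed that $O(\delta^{-(d-1)/2})$ facets suffice to approximate a convex body with relative error $\delta$. See Ref. [3] for refinements. Covering the boundary of a body by caps is also a classical technique [4]. These results involve no measure other than volume, and a circumscribed polytope is in general strictly larger than the body. We choose the caps according to $\mu$ and pay for the whole approximation error by discarding one of them.

### 2.3. Minimum volume sets

The classical convergence theory for convex minimum volume sets [6,15,21] makes assumptions on the distribution. The usual estimator, the smallest hull of $k$ sample points, does need an assumption. If $\mu$ is uniform on a circle, this hull has mass zero.

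Scott and Nowak [23] give distribution-free guarantees for classes of finite VC dimension. Gao, Shan, Srinivas, and Vijayaraghavan [12] show that distribution-free volume optimality is impossible against arbitrary sets, and they also turn to classes of finite VC dimension. Convex sets lie between these two cases.

### 2.4. Tools

We use the following known results.

**(T1) Nets.** For a probability measure $\mu$ on $K\subset R^d$, there is a set of $O(\frac1\epsilon\log\frac1\epsilon)$ points of $K$ that meets every open halfspace of mass greater than $\epsilon$ [16]. For the uniform measure on a finite set, it can be found in deterministic polynomial time [7]. For $d\le3$ there is such a set of size $O(1/\epsilon)$ [18]. (The statements for finite sets extend to measures by first taking a large sample.)

**(T2) Facets.** A $d$-polytope with $r$ vertices has $O(r^{\lfloor d/2\rfloor})$ facets. Cyclic polytopes, whose facets are simplices, attain this order [19].

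**(T3) Outer approximation.** For $0<\delta\le1$, a convex body $D$ is contained in a polytope with $O(\delta^{-(d-1)/2})$ facets and volume at most $(1+\delta)\mathrm{vol}(D)$. This is Dudley's construction [8], applied after an affine map that takes a largest simplex in $D$ to a fixed simplex. If $D$ is a polytope, the construction takes time polynomial in its size and in $1/\delta$.

**(T4) Partitions.** For $2\le s<n$, a set of $n$ points can be split in $O(n\log(n/s))$ time into classes of size between $s$ and $2s$. Each class lies in a relatively open simplex, and any hyperplane crosses (meets without containing) $O((n/s)^{1-1/(d+1)})$ of these simplices [17].

**(T5) Relative deviations.** Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Suppose that a class of sets induces at most $S$ subsets on any $2n$ points, and let $\Lambda=\ln(8S/\eta)$. With probability at least $1-\eta$, every set $E$ in the class satisfies
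$$|\mu(E)-\mu_n(E)|\le2\sqrt{\mu_n(E)\Lambda/n}+4\Lambda/n$$
(Ref. [5], Theorem 5.1).

**(T6) Local convexity.** A closed, connected, locally convex subset of $R^d$ is convex. This is the Tietze–Nakajima theorem [24].

## 3. Quantile approximation for convex ranges

We begin with the upper bound in Theorem 2.

**Lemma 1** *The polyhedron $Q$ of Theorem 2 exists. If $\mu$ is uniform on a finite set $S$ and $K=\mathrm{conv}(S)$, then a polyhedron with the same two guarantees and $(1/\epsilon)^{O(d^2)}$ halfspaces can be computed in time polynomial in $|S|$ and $1/\epsilon$.*

**Proof.** If $K$ has volume zero, take a hyperplane containing it. Otherwise take a net from (T1), add $d+1$ affinely independent points of $K$, and call the result $Z$. Let $H_1,\dots,H_F$ be the open halfspaces beyond the facets of $\mathrm{conv}(Z)$. They contain no point of the net, so $\mu(H_j)\le\epsilon$. They cover the complement of $K$, since $\mathrm{conv}(Z)\subseteq K$. Let $v_j=\mathrm{vol}(K\cap H_j)$, and number the halfspaces so that $v_1$ is largest.

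For each $j$ we select some closed halfspaces containing $K$. If $K\cap H_j$ is empty, we select the complement of $H_j$. Otherwise, (T3) with $\delta=1/F$ gives a polytope $D_j\supseteq K\cap H_j$ with $O(F^{(d-1)/2})$ facets and volume at most $(1+1/F)v_j$.

A halfspace $G$ defining $D_j$ need not contain $K$. However, $H_j\setminus G$ is open, convex, and disjoint from $K$. If this set is nonempty, the separation theorem gives a closed halfspace $G'\supseteq K$ that avoids it, and we select $G'$. Then $G'\cap H_j\subseteq G$. If the set is empty, then $H_j\subseteq G$ already.

Let $Q_0$ be the intersection of all the selected halfspaces. It contains $K$, and each $Q_0\cap H_j$ is either empty or contained in $D_j$. Hence
$$\mathrm{vol}(Q_0\setminus K)\;\le\;\sum_{j=1}^F\big(\mathrm{vol}(Q_0\cap H_j)-v_j\big)\;\le\;\frac1F\sum_{j=1}^Fv_j\;\le\;v_1 .$$
Set $Q=Q_0\setminus H_1$. This removes volume at least $v_1$, so $\mathrm{vol}(Q)\le\mathrm{vol}(K)$. Since $Q\supseteq K\setminus H_1$, we have $\mu(Q)\ge1-\epsilon$.

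The number of halfspaces is $O(F^{(d+1)/2})$, which is at most $N(\epsilon)$ by (T1) and (T2). For the algorithm, use the computable net in (T1). All the sets involved are then polyhedral, and the separating halfspaces can be found by linear programming. □

The next lemma is essentially Lemma 1 of Ref. [20]. We repeat the argument because we need its dependence on the number of halfspaces.

**Lemma 2** *Given an $n$-point set $P$, an integer $N\ge2$, and $0<\gamma\le1$, we can compute in $O(n\log(N/\gamma))$ time a subset $A\subseteq P$ of size $O((N/\gamma)^{d+2})$ and a weight $b$ such that every $N$-polyhedron $Q$ satisfies*
$$\big|\,b|A\cap Q|-|P\cap Q|\,\big|\le\gamma n .$$

**Proof.** Let $s=\lfloor c_0n(\gamma/N)^{d+1}\rfloor$ for a small constant $c_0$, and let $b=\lfloor\gamma s/2\rfloor$. If this gives $b=0$, then $n$ is within the size bound, and we return $P$ with weight 1. Otherwise apply (T4) and keep $\lfloor|P_i|/b\rfloor$ points from each class $P_i$.

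A class whose simplex is crossed by no bounding hyperplane of $Q$ lies entirely inside or entirely outside $Q$. It contributes an error less than $b$, and these errors total at most $bn/s\le\gamma n/2$. Every other class contributes at most $2s$. Those errors total $O(Nn(s/n)^{1/(d+1)})$, which is at most $\gamma n/2$ when $c_0$ is small. □

We call $(A,b)$ a *$\gamma$-sample* of $P$. For a $d$-simplex $\Delta$, let $\Delta^+$ be the set of points whose barycentric coordinates are all at most 1. It is a simplex of volume $d^d\,\mathrm{vol}(\Delta)$. If $\Delta$ is a largest simplex spanned by a finite set $S$, then $S\subset\Delta^+$.

Put $\beta=\epsilon/7$, and let $N$ be the bound on the number of halfspaces produced by the algorithm of Lemma 1 with parameter $\beta$. The approximation algorithm is as follows.

(1) Compute a $(\beta k/n)$-sample $(A,b)$ of $P$.

(2) For each set of at most $d$ points of $A$, make one hyperplane through these points a candidate.

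(3) For each $d$-simplex $\Delta$ spanned by $A$, compute a $\beta/(d^d+1)$-sample $(A',b')$ of $A\cap\Delta^+$. Apply Lemma 1 with parameter $\beta$ to every nonempty subset of $A'$, and make the resulting polyhedra candidates.

(4) Return the candidate $Q$ of least volume among those with $b|A\cap Q|\ge(1-6\beta)k$.

**Lemma 3** *This algorithm returns an $\epsilon$-quantile approximation within the general time bound of Theorem 1.*

**Proof.** By Step (1), any candidate that passes the test in Step (4) contains at least $(1-7\beta)k=(1-\epsilon)k$ points of $P$. It remains to find one that passes and whose volume is at most the optimal volume $v^*$.

Apply Lemma 1 to an optimal $k$-subset of $P$. This gives an $N$-polyhedron of volume at most $v^*$ that contains at least $(1-\beta)k$ points of $P$. It therefore contains at least $h=\lceil(1-2\beta)k/b\rceil$ points of $A$. Let $S^*$ be an $h$-subset of $A$ whose hull has the least volume $v$. Then $v\le v^*$. If $v=0$, a candidate from Step (2) contains $S^*$, and we are done.

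Suppose that $v>0$, and let $\Delta$ be a largest simplex spanned by $S^*$. Since $\mathrm{vol}(\Delta^+)\le d^dv$, parallel hyperplanes cut $\Delta^+$ into $d^d+1$ convex pieces of volume less than $v$. By the choice of $S^*$, each piece contains fewer than $h$ points of $A$. The sample $(A',b')$ for this simplex thus has additive error at most $\beta h$.

Apply Lemma 1 to $S^*$, and let $S$ be the part of $A'$ inside the resulting polyhedron. Then $\mathrm{vol}(\mathrm{conv}(S))\le v$ and $b'|S|\ge(1-2\beta)h$. The candidate $Q$ that Step (3) builds from $S$ has volume at most $v$ and satisfies $b'|A'\cap Q|\ge(1-3\beta)h$. Hence $|A\cap Q|\ge(1-4\beta)h$, and so $b|A\cap Q|\ge(1-6\beta)k$, as required.

Step (1) takes $O(n\log(1/(q\epsilon)))$ time. The size of $A$ is polynomial in $1/(q\epsilon)$, and the size of each $A'$ is polynomial in $1/\epsilon$. There are $O(|A|^{d+1})$ simplices, each with at most $2^{|A'|}$ candidates, and each candidate is processed in time polynomial in $1/(q\epsilon)$. □

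**Remark:** In the plane, $S^*$ can be computed directly in $O(|A|^4)$ time [11], with collinear points handled by symbolic perturbation. Applying Lemma 1 to $S^*$ gives a polyhedron that passes the test in Step (4). This proves the planar bound in Theorem 1.

## 4. Applications and lower bounds

### 4.1. Distribution-free estimation

We prove the upper bound in Theorem 3. Uniform convergence over all $N(\epsilon)$-polyhedra would need about $N(\epsilon)/\epsilon^2$ samples. We save a factor of $1/\epsilon$ by chaining. The key point is that a polyhedron with no more volume than the empirical optimum cannot gain more sample points than it loses.

Put $\beta=\epsilon/3$, and let $\mu_n$ be the empirical measure. Among the hulls of sample points with empirical mass at least $q-\beta$, let $\hat K$ have the least volume. Break ties in favor of larger empirical mass. Then every convex set $Q$ satisfies
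$$\mathrm{vol}(Q)\le\mathrm{vol}(\hat K)\quad\Longrightarrow\quad\mu_n(Q)\le\mu_n(\hat K).\tag{1}$$
Let $t$ range over $\beta,2\beta,4\beta,\dots,t_0$, where $1/4<t_0\le1/2$. Apply Lemma 1 to $\hat K$ and the empirical measure conditioned on $\hat K$. This gives $N(t)$-polyhedra $Q_t$ with
$$\mathrm{vol}(Q_t)\le\mathrm{vol}(\hat K),\qquad\mu_n(\hat K\setminus Q_t)\le t .$$
The estimator returns $Q_\beta$. The other polyhedra are used only in the analysis.

(a) *Volume.* Fix a closed convex set $K$ with $\mu(K)\ge q$. By Hoeffding's inequality, $\mu_n(K)\ge q-\beta$ with probability at least $1-\eta/2$. In that case $\mathrm{vol}(\hat K)\le\mathrm{vol}(K)$. Letting $\mathrm{vol}(K)$ decrease to $V_q(\mu)$ shows that $\mathrm{vol}(Q_\beta)\le V_q(\mu)$ with probability at least $1-\eta/2$.

(b) *Mass.* By (1), we have $\mu_n(Q_t\setminus\hat K)\le\mu_n(\hat K\setminus Q_t)\le t$. Hence both $Q_t\setminus Q_{2t}$ and $Q_{2t}\setminus Q_t$ have empirical mass at most $3t$.

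Differences of $N(t)$-polyhedra induce $n^{O(N(t))}$ subsets on $2n$ points. Apply (T5) at each scale, dividing the failure probability $\eta/2$ equally among the scales. Write $(\mu-\mu_n)(Q_\beta)$ as a telescoping sum starting from $Q_{t_0}$, and put $\ell=\log(n/\eta)$. Since $N(t)\le N(\beta)(\beta/t)^{3/2}$, we obtain
$$|(\mu-\mu_n)(Q_\beta)|=O\left(\sum_t\Big(\sqrt{\frac{tN(t)\ell}n}+\frac{N(t)\ell}n\Big)\right)=O\left(\sqrt{\frac{\beta N(\beta)\ell}n}+\frac{N(\beta)\ell}n\right).$$
For the stated sample size this is at most $\beta$. As $\mu_n(Q_\beta)\ge q-2\beta$, it follows that $\mu(Q_\beta)\ge q-\epsilon$. □

### 4.2. Lower bounds on facets and samples

Both lower bounds come from a single example, which is constructed in Section 5.

**Lemma 4** *There is an integer $g=g(d)$ with the following property. For all sufficiently small $\alpha>0$, there are a convex body $K$, a probability measure $\nu$ on $K$, a number $\omega>0$, an integer $m=\Omega(\alpha^{-\lambda})$, and a set $X$ of $gm$ points outside $K$, such that:*

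*(a) The hull of $K$ and any $m$ points of $X$ has volume $\mathrm{vol}(K)+m\omega$.*

*(b) A closed convex set $Q$ with $\nu(Q)\ge1-\alpha$ and $\mathrm{vol}(Q)\le\mathrm{vol}(K)+m\omega$ contains at most $gm/5$ points of $X$.*

*(c) If such a set $Q$ is an $N$-polyhedron, then $N\ge3gm/5$.*

Part (c) with $\alpha=\epsilon$ completes the proof of Theorem 2. For the sample size we use the standard argument about unseen points [9], in the following form.

**Lemma 5** *Divide a set $X$ into $m$ groups of $g$ points. In each group choose one active point, independently and uniformly. Let $\mu$ give mass $w/m$ to each active point, and let the rest of $\mu$ be a fixed measure giving no mass to $X$. Suppose that an estimator sees $n\le m/(10w)$ samples. Then the probability that its output contains at most $gm/5$ points of $X$, including at least $9m/10$ active ones, is at most $1/3$.*

**Proof.** The expected number of groups that appear in the sample is at most $nw\le m/10$. Given the sample, each point of any other group is active with probability $1/g$. Let $Y$ be the number of active points in the output if it contains at most $gm/5$ points of $X$, and let $Y=0$ otherwise. Then $E[Y]\le m/10+m/5$, and Markov's inequality gives the claim. □

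Now fix $q$, let $\epsilon$ be small, and apply Lemma 4 with $\alpha=4\epsilon/q$. Choose active points in $X$ as in Lemma 5. Let $\mu$ have three parts: mass $w=20\epsilon$ on the active points, the measure $(q-w)\nu$, and mass $1-q$ spread uniformly over a large ball. We take the ball so large that a set of volume $\mathrm{vol}(K)+m\omega$ receives at most $\epsilon$ from the third part.

By Lemma 4(a), $V_q(\mu)\le\mathrm{vol}(K)+m\omega$. A successful output $Q$, which we may take to be closed, therefore misses at most $2\epsilon$ of the first two parts. It contains at least $9m/10$ active points, and
$$\nu(Q)\ge1-\frac{2\epsilon}{q-w}\ge1-\alpha .$$
By Lemma 4(b), it contains at most $gm/5$ points of $X$. Lemma 5 shows that success with probability $1/2$ for every $\mu$ requires $n>m/(200\epsilon)=\Omega(\epsilon^{-\lambda-1})$. This completes the proof of Theorem 3. □

### 4.3. Perimeter

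A convex set in the plane can be enclosed in a simple polygon with almost the same perimeter, just as with area. The two measures behave differently once no increase is allowed.

**Claim 1** *For every $q$, every $n$, and every estimator that returns planar convex sets from $n$ samples, there is a distribution on which the following holds with probability at least $2/3$. Either the output has mass less than $q-q/60$, or its perimeter exceeds that of some convex set of mass at least $q$.*

**Proof.** Let $m=10n$, and let $X$ consist of the points $(L^{-2i},\rho L^{-i})$ for $1\le i\le5m$. These lie on the concave curve $y=\rho\sqrt x$. For $I\subseteq X$, consider the hull of $I$ and the two points $(0,0)$ and $(1,0)$.

As $\rho\to0$, an upper edge with increments $(\Delta x,\Delta y)$ has length $\Delta x+(1+o(1))\Delta y^2/(2\Delta x)$. As $L\to\infty$, the ratio $\Delta y^2/(\rho^2\Delta x)$ tends to 1 for each edge whose right endpoint is in $I$. It tends to 0 for the edge ending at $(1,0)$. Choosing $L$ large and then $\rho$ small, we find that for every $I$ the perimeter is
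$$2+\frac{\rho^2}2\big(|I|+e_I\big),\qquad\text{where }|e_I|<\frac12 .$$

Choose active points as in Lemma 5, with $g=5$. Give mass $q/3$ to each of $(0,0)$ and $(1,0)$, and total mass $w=q/3$ to the active points. Spread the remaining mass so thinly that a convex set of perimeter at most 3 receives at most $q/60$ of it. A successful output contains $(0,0)$, $(1,0)$, and at least $9m/10$ active points. By the perimeter formula, it contains at most $m$ points of $X$. Lemma 5 now applies. □

The argument of Section 4.1 gives a finite sample size for any monotone measure of size and any finite function $N$. Hence Theorem 2 fails for perimeter, whatever bound is allowed on the number of edges.

### 4.4. Hardness of the exact problem

We now prove the last part of Theorem 1. Hardness is known for related problems about convex subsets in $R^3$ [1,14]. As in Ref. [14], we lift a planar independent set problem to a paraboloid.

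Let $\varphi(x,y)=x^2+xy+y^2$. Call $a,a'\in Z^2$ *adjacent* if $\varphi(a-a')=1$. This graph is the triangular lattice.

**Claim 2** *Maximum independent set is NP-hard for induced subgraphs of the triangular lattice with polynomially bounded coordinates.*

**Proof.** The problem is NP-hard for planar graphs of maximum degree 3 [13]. An orthogonal drawing [25] exhibits such a graph as a minor of a square grid of polynomial size, and hence of a hexagonal grid. Since the degrees are at most 3, this gives a subdivision of the graph inside the hexagonal grid.

Replace each grid edge that is used by a straight path of ten lattice steps. The paths meet at $120^\circ$, so the result is an induced subgraph of the triangular lattice. In the middle of a straight path, we may replace $(0,0),(1,0),(2,0)$ by $(0,0),(0,1),(1,1),(2,0)$, up to lattice symmetry. This adds one vertex and keeps the subgraph induced. We can thus give every original edge an even number of subdivision vertices. Each pair of these raises the independence number by exactly one. □

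Let $V\subset Z^2$ be such an instance, and suppose that we seek an independent set of size $j$. For $a\in Z^2$, let $\ell_a(z)=\varphi(z)-\varphi(z-a)$ be the affine function tangent to $\varphi$ at $a$. Choose a polynomially bounded $M$ so that $V$ is well inside $[-M,M]^2$, and let
$$K_0=\{(z,\zeta):z\in[-M,M]^2,\ \max_a\ell_a(z)\le\zeta\le4M^2\}.$$
For $a\in V$, the facet defined by $\ell_a$ projects to a hexagon of area 1 around $a$. Two of these hexagons meet exactly when their centers are adjacent.

The point $p_a=(a,\varphi(a)-3/4)$ lies beyond this facet and no other. It adds to $K_0$ a pyramid of volume $1/4$, which projects to the same hexagon. If $I\subseteq V$ is independent, the union of $K_0$ and the pyramids of $I$ is convex by (T6). Its volume is $\mathrm{vol}(K_0)+|I|/4$.

Suppose instead that $a,a'\in I$ are adjacent, and let $z=(a+a')/2$. The midpoint of $p_ap_{a'}$ has height $\varphi(z)-1/2$. The edge shared by the two facets has height $\varphi(z)-1/4$ above $z$. The hull therefore also gains the tetrahedron spanned by this edge, $p_a$, and $p_{a'}$. Its volume is at least an absolute constant $\tau>0$.

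Let $P$ consist of the points $p_a$ for $a\in V$, together with a cluster of $|V|+1$ points of $K_0$ near each vertex of $K_0$. Let $k$ be the number of cluster points plus $j$. Any $k$-subset meets every cluster and contains at least $j$ of the points $p_a$.

If an independent set of size $j$ exists, the optimal volume is at most $\mathrm{vol}(K_0)+j/4$. Otherwise, for clusters of sufficiently small inverse polynomial radius, it is at least $\mathrm{vol}(K_0)+j/4+\tau/2$. For $d>3$, take iterated pyramids over this instance, with a cluster at each new apex. This multiplies the unperturbed volumes by a common factor.

Finally, a quantile approximation with $\epsilon<1/k$ solves the exact problem. This completes the proof of Theorem 1. □

## 5. Proof of Lemma 4

We place a low dome on every facet of a cyclic polytope, and we place the points of $X$ just above the domes. The vertices of the polytope will be too heavy to discard. A convex set can then save only an $O(\alpha)$ fraction of the volume of the domes.

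**One dome.** Let $B$ be the unit ball. Fix a simplex $T$ that contains $B$ in its interior, and fix a facet $f_0$ of $T$. The dome is $D=\mathrm{conv}(f_0\cup B)$. It coincides with $B$ near the point of $B$ farthest from the hyperplane of $f_0$.

For small $t>0$, place $J=\Theta(t^{-(d-1)/2})$ points above this spherical patch. They have norm $1+t$ and pairwise distances at least $10\sqrt t$, and we call them *tips*. For a tip $x$, define its *spike* and its *cap* by
$$S_x=\mathrm{conv}(B\cup\{x\})\setminus B,\qquad C_x=\{y\in B:\langle y,x/|x|\rangle\ge1-t\}.$$
Both lie within distance $2\sqrt t$ of $x$, and both have volume $\Theta(t^{(d+1)/2})$. Let $\omega$ be the volume of a spike. By (T6), the union of $D$ with any collection of spikes is convex. For small $t$ it lies in $T$.

**The body and the measure.** Let $K_0$ be a cyclic polytope with $\lfloor1/(3\alpha)\rfloor$ vertices. It has $F=\Theta(\alpha^{-\lfloor d/2\rfloor})$ facets. On each facet $f$ erect a simplex $T_f$ with its apex just above the centroid of $f$, and give all these simplices the same volume. If that volume is small enough, their union with $K_0$ is convex, and $T_f$ is exactly the part of the union on or beyond the hyperplane of $f$.

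Scale the construction so that $\mathrm{vol}(T_f)=\mathrm{vol}(T)$. Copy the dome and its tips into each $T_f$ by a volume-preserving affine map that sends $T$ to $T_f$ and $f_0$ to $f$. Let $K$ be the union of $K_0$ and the domes, and let $X$ be the set of all $FJ$ tips.

A segment from a point of $T_f$ to a point of $K_0$, or of another simplex $T_{f'}$, leaves $T_f$ through $f$. The union therefore stays convex when each $T_f$ is replaced by a convex subset containing $f$. Thus $K$ is convex, and so is its union with any collection of spikes. This proves (a).

Let $\nu$ spread half its mass equally over the vertices of $K_0$, and the other half uniformly over the volume of the domes. The constant $g$ will be fixed below, depending only on $d$. Take $J$ to be a multiple of $g$, and set $m=FJ/g$. Since $J\omega=\Theta(t)$, we can choose $t$ to be a constant multiple of $\alpha$ so that
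$$m\omega\ge2\alpha F\,\mathrm{vol}(D).$$
Then $m=\Omega(\alpha^{-\lambda})$.

Let $Q$ be as in (b). Every vertex of $K_0$ has mass greater than $\alpha$, so $K_0\subseteq Q$. Also, $Q$ misses at most a fraction $2\alpha$ of the volume of the domes. Together with the bound on $\mathrm{vol}(Q)$, this gives
$$\mathrm{vol}(K\setminus Q)\le m\omega,\qquad\mathrm{vol}(Q\setminus K)\le2m\omega.\tag{2}$$

**Tips inside $Q$.** Suppose that $Q$ contains a tip $x$. The homothety with center $x$ and ratio $1/3$ maps $C_x$ into $S_x$, and it maps $Q$ into itself. Hence
$$\mathrm{vol}(Q\cap S_x)\ge3^{-d}\,\mathrm{vol}(Q\cap C_x).$$
The caps are pairwise disjoint, as are the spikes. Summing over the tips in $Q$ and using (2), we obtain
$$\sum_{x\in X\cap Q}\mathrm{vol}(C_x)\le(2\cdot3^d+1)\,m\omega .$$
Each cap has volume $\Omega(\omega)$. Therefore $|X\cap Q|\le c_1m$, where $c_1$ depends only on $d$.

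**Tips outside $Q$.** Now let $Q$ be an $N$-polyhedron. Its complement is a union of at most $N$ open halfspaces. Call a tip *shared* if one of these halfspaces contains it together with another tip. The two tips then belong to the same dome, because a segment between tips of different domes meets $K_0$.

Let $x$ be a shared tip, let $H$ be such a halfspace, and let $x'$ be the other tip. We work in the coordinates of $B$. Let $y$ be the point of the segment $xx'$ at distance $\sqrt t$ from $x$. Then $y\in H$, and
$$|y|^2=(1+t)^2-\sqrt t\,\big(|x-x'|-\sqrt t\big)\le1-6t .$$

Consider the cylinder centered at $y$ with radius $\sqrt t$, half-length $t$, and axis through the origin. It lies in $B$, since $|y|\le1-3t$ and $(1-2t)^2+t\le1$. It also lies within distance $3\sqrt t$ of $x$, so the cylinders of different tips are disjoint. By central symmetry, $H$ contains at least half of the cylinder.

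Each shared tip thus accounts for its own part of $K\setminus Q$, of volume $\Omega(\omega)$. By (2), there are at most $c_2m$ shared tips, where $c_2$ depends only on $d$.

Choose an integer $g\ge5\max(c_1,c_2)$. Then at most $gm/5$ tips lie in $Q$, which proves (b). At least $3gm/5$ tips lie outside $Q$ and are not shared. Each of these needs a halfspace of its own, which proves (c). □

## 6. Discussion

We have shown that quantile approximation extends from shapes with a bounded number of parameters to all convex sets, in every fixed dimension. The smallest convex set may be arbitrarily complex, but discarding one light cap frees enough volume to simplify all of it. This gives a linear time algorithm for fixed $q$ and $\epsilon$, as well as an estimator that needs no assumption on the distribution. Three questions remain.

1. For $d\ge4$, the exponent of $1/\epsilon$ in Theorem 2 lies between $\lfloor d/2\rfloor+(d-1)/2$ and $\lfloor d/2\rfloor(d+1)/2$. Is it linear in $d$?

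2. Can the logarithmic factor in Theorem 3 be removed for $d=2,3$?

3. For $d\ge3$ the running time cannot be polynomial in $1/\epsilon$ unless P = NP. What is the best possible dependence?

## References

1. M. A. Abam, A. M. Lavasani, and D. Pankratov. Maximum weight convex polytope. *Proceedings of the Canadian Conference on Computational Geometry*, 2022.
2. P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39:38–58, 2008.
3. S. Arya and D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.
4. I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.
5. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
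6. V.-E. Brunel. Methods for estimation of convex sets. arXiv:1709.03137, 2017.
7. B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21:579–597, 1996.
8. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.
9. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.
10. D. Eppstein and J. Erickson. Iterated nearest neighbors and finding minimal polytopes. *Discrete & Computational Geometry*, 11:321–350, 1994.
11. D. Eppstein, M. Overmars, G. Rote, and G. Woeginger. Finding minimum area $k$-gons. *Discrete & Computational Geometry*, 7:45–58, 1992.
12. C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. *Proceedings of the International Conference on Machine Learning*, 2025.
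13. M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32:826–834, 1977.
14. P. Giannopoulos, C. Knauer, and D. Werner. On the computational complexity of Erdős–Szekeres and related problems in $R^3$. *Proceedings of the European Symposium on Algorithms*, 2013.
15. J. A. Hartigan. Estimation of a convex density contour in two dimensions. *Journal of the American Statistical Association*, 82:267–270, 1987.
16. D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.
17. J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.
18. J. Matoušek, R. Seidel, and E. Welzl. How to net a lot with little: Small $\epsilon$-nets for disks and halfspaces. *Proceedings of the Sixth Symposium on Computational Geometry*, 1990, 16–22.
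19. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.
20. D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. Quantile approximation for robust statistical estimation and $k$-enclosing problems. *International Journal of Computational Geometry & Applications*, 10:593–608, 2000.
21. W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69:1–24, 1997.
22. T. W. Sager. An iterative method for estimating a multivariate mode and isopleth. *Journal of the American Statistical Association*, 74:329–339, 1979.
23. C. D. Scott and R. D. Nowak. Learning minimum volume sets. *Journal of Machine Learning Research*, 7:665–704, 2006.
24. F. A. Valentine. *Convex Sets*. McGraw-Hill, New York, 1964.
25. L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30:135–140, 1981.
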